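# Nearly Minimax Optimal Reinforcement Learning with Advice for Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with an untrusted prediction of the optimal $Q$-function. For tabular MDPs, Golowich and Moitra showed that regret can scale with the *fooling set*, the state-action pairs on which the prediction is misleading. We prove that this principle holds for every function class that contains the Bellman backups, even if its covering number and eluder dimension are infinite. When the prediction does not underestimate the optimal actions, our algorithm Refute-VI has regret $\widetilde O(DH\sqrt K+H^2D^8)$ over $K$ episodes of length $H$. Here $D$ is an eluder-type complexity of the fooling set alone, and the algorithm knows neither the set nor $D$. The leading term is minimax optimal up to logarithms and improves the earlier tabular bound by a factor of $H^2$. For classes that are learnable without advice, we also obtain the optimal tradeoff between regret under good advice and regret under arbitrary advice, up to logarithmic factors and lower-order terms.

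## 1 Introduction

Reinforcement learning (RL) agents rarely start from nothing. A simulator, an earlier task or a pretrained network can supply a guess at the optimal $Q$-function. Such a guess is often accurate on most of a very large state space and wrong on a small part that nobody can identify in advance.

Golowich and Moitra (2022) asked whether advice of this kind can beat worst-case regret bounds while remaining safe when it is wrong. They answered the question for tabular MDPs, up to polynomial factors in the horizon, by replacing the number of state-action pairs with the size of the fooling set. Their analysis relies on visit counts. Under function approximation, the guarantees we know of for pretrained values or offline data still grow with the complexity of the entire function class (Tan and Xu, 2024; Tan et al., 2024; Li and Zhang, 2026). They become vacuous for very large classes, which is where advice is needed most. This leaves the following question open:

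> *Under general function approximation, can regret depend only on the complexity of the region where the advice is misleading?*

There are three obstacles. First, standard confidence sets pay for a cover of the whole class, and the learner does not know the region to which the cover should be restricted. Second, regression targets depend on the data, which usually costs a second global cover, of the bonus functions. Third, advice that hides a good action is never corrected by following it.

We overcome all three. Our contributions are the following.

- We propose Refute-VI, whose regret depends on the function class only through eluder dimensions of subsets of the fooling set (Theorem 6.2). No covering number appears, even in the lower-order term. The proof combines confidence sets built from short descriptions of *observed* data with value functions that can be rebuilt from a few refuted predictions.
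- We make the algorithm robust to arbitrary advice. If the whole class has complexity $\bar D$, guaranteeing regret of order $R$ for all advice costs $\widetilde O(\bar D^2H^2K/R)$ under good advice, plus a lower-order term (Theorem 6.5).
- We show that both rates are optimal up to logarithms (Theorem 4.1). In tabular MDPs they improve the leading terms of Golowich and Moitra by factors of $H^2$ and $H^4$, respectively.

## 2 Related Works

**RL with Predictions.** The closest work is Golowich and Moitra (2022), from which we take the model and the notions of distillation and fooling set. Li and Zhang (2026) adapt a pretrained $Q$-function under general function approximation, assuming that each entry is either (nearly) exact or wrong by a known margin. Their bound involves the eluder dimension of the whole class and covers of both the class and its bonuses. Their assumption and ours are incomparable. With offline data in linear MDPs, Tan et al. (2024) pay $\widetilde O(\sqrt{d_{\rm on}dH^3K})$ for an uncovered subspace of dimension $d_{\rm on}$, which retains the ambient dimension $d$. Lattimore (2015) determined the price of favoring one arm in a multi-armed bandit.

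**RL with General Function Approximation.** Russo and Van Roy (2013) introduced the eluder dimension, and Wang et al. (2020) applied it to value iteration under the completeness assumption that we use. Agarwal et al. (2023) and Zhao et al. (2024) obtain, in our normalization, the leading term $\widetilde O(\sqrt{d\log N\cdot H^3K})$. Here $d$ is a generalized eluder dimension and $N$ is a covering number, both of the whole class. For linear MDPs the minimax rate is $d\sqrt{H^3K}$ (Zhou et al., 2021; He et al., 2023; Zhao et al., 2026).

**Techniques from Earlier Work.** Indexing predictors by a few rounds and their labels goes back to Ben-David et al. (2009). Confidence sets defined by many tests appear in Zhang et al. (2021). Our anchors are a form of online subsampling (Wang et al., 2020; Kong et al., 2021), which we analyze by sample compression (Littlestone and Warmuth, 1986). We use monotone values, second-moment variance estimates and a split of the noise into a main and a small part, as in He et al. (2023) and Agarwal et al. (2023). Like Li and Zhang (2026), we handle a discontinuous update of the reference by a union bound over finitely many targets, and we use one-sided concentration for nonnegative costs.

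## 3 Preliminaries

We consider an episodic MDP with states $\mathcal S$, a finite action set $\mathcal A$ and horizon $H$. At stage $h$, a pair $z=(s,a)$ produces a reward in $[0,1]$ with mean $r_h(z)$ and a next state drawn from $P_h(\cdot\mid z)$. We take the states and reward values to be countable, only to avoid questions of measurability. Write $\mathcal T_hV=r_h+P_hV$. The optimal values satisfy $Q_h^\star=\mathcal T_hV_{h+1}^\star$ and $V_h^\star(s)=\max_aQ_h^\star(s,a)$, and $V^\pi$ is the value of policy $\pi$. All value functions vanish at stage $H+1$.

In episode $k$, an adaptive adversary chooses the initial state $s_1^k$ from a finite set $\mathcal S_1$, and the learner follows a policy $\pi^k$. Any sequence of initial states fixed in advance is covered with $|\mathcal S_1|\le K$. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k).$$
Fix $K\ge2$ and $\delta\in(0,\frac12]$, and let $\iota=\log(2HK|\mathcal S_1|/\delta)$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides fixed powers of $\iota$.

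**General Function Approximation.** The learner has classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,H]$. Let $\kappa$ be the largest power of two that is at most $K^{-2}$.

**Definition 3.1 (Eluder dimension of a set).** A pair $z$ is *$\Delta$-independent* of $z_1,\dots,z_j$ if some $f,g\in\mathcal F_h$ satisfy
$$\sum_{i\le j}(f-g)^2(z_i)\le\Delta^2\quad\text{and}\quad|f-g|(z)>\Delta.$$
For nonempty $Z\subseteq\mathcal S\times\mathcal A$, consider sequences in $Z$ in which, for one common $\Delta\ge\kappa$, every element is $\Delta$-independent of its predecessors. Let $\dim_h(Z)$ be the supremum of their lengths, or $1$ if that supremum is zero.

**Definition 3.2 (Partition complexity).** Let
$$\mathrm{comp}_h(Z)=\min\sum_j\dim_h(Z_j)^2,$$
where the minimum is over finite partitions of $Z$ into nonempty sets $Z_j$, and $\mathrm{comp}_h(\emptyset)=0$. The global complexity is $\bar D^2=\sum_h\mathrm{comp}_h(\mathcal S\times\mathcal A)$, which may be infinite.

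**Remark 3.3.** Both quantities are monotone in $Z$. The two extreme partitions give $\mathrm{comp}_h(Z)\le\min\{|Z|,\dim_h(Z)^2\}$. Partitions are used only in the analysis.

## 4 RL with Advice: Setup and Hardness

Before interacting, the learner receives advice $\widetilde Q_h:\mathcal S\times\mathcal A\to[0,H-h+1]$. The advice is a *distillation* if at every stage and state some optimal action has $\widetilde Q_h\ge Q_h^\star$. The *blind advice* $\widetilde Q_h\equiv H-h+1$ is always a distillation.

We want small regret for good advice (consistency) and a regret guarantee for all advice (robustness). The next theorem limits what can be achieved.

**Theorem 4.1 (Lower bound).** Let $H\ge2$, $N\ge1$ and $0<R\le HK/128$. There is a finite family of MDPs with three states and $N+2$ actions, with a distinguished member $M_0$, such that the following holds for any fixed advice. Every algorithm whose expected regret is at most $R$ on each member satisfies
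$$\mathbb E_{M_0}[\mathrm{Regret}(K)]\ge\frac{NH^3K}{4224\,R}.$$

The proof, in Appendix C, combines the argument of Lattimore (2015) with the waiting state of Domingues et al. (2021).

**Remark 4.2.** For the class of all functions, these MDPs have $\bar D^2\le9NH$. Take the advice to be the exact $Q^\star$ of $M_0$. Then robustness $R$ forces regret $\Omega(\bar D^2H^2K/R)$ under perfect advice. Next take the blind advice. The lower bound cannot exceed $R$, so the worst-case regret is $\Omega(\min\{HK,\bar DH\sqrt K\})$, even though the advice is a distillation on every member.

## 5 Learning on the Fooling Set

### 5.1 Measuring the Quality of $\widetilde Q$

We measure arbitrary advice by using it as a cap in the Bellman equation.

**Definition 5.1 (Shortfall and fooling set).** Define
$$Q_h^\circ=\min\{\widetilde Q_h,\mathcal T_hV_{h+1}^\circ\},\qquad V_h^\circ(s)=\max_aQ_h^\circ(s,a).$$
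The *shortfall* is $\eta(s)=V_1^\star(s)-V_1^\circ(s)\ge0$. For $\epsilon\ge0$, the *fooling set* is
$$\mathcal Z_h(\epsilon)=\big\{(s,a):\ \widetilde Q_h(s,a)\ge V_h^\circ(s),\ \ \widetilde Q_h(s,a)>\mathcal T_hV_{h+1}^\circ(s,a)+\epsilon\big\}.$$
Its complexity is $D_\epsilon^2=\sum_h\mathrm{comp}_h(\mathcal Z_h(\epsilon))$. Note that $D_\epsilon\le\bar D$.

Thus a pair is fooling when its prediction is both competitive and too high.

**Remark 5.2.** For a distillation, backward induction gives $V^\circ=V^\star$, so $\eta=0$. If optimal actions are unique, $\mathcal Z(0)$ is then exactly the set in Theorem 1.1 of Golowich and Moitra (2022).

**Example 5.3 (Localized errors).** Suppose $|\widetilde Q_h-Q_h^\star|\le\zeta$ outside an unknown set $Z_h$. Suppose also that at every stage and state some optimal action is underestimated by at most $\zeta$. Induction gives $V^\circ\ge V^\star-\zeta$. Hence $\eta\le\zeta$ and $\mathcal Z_h(2\zeta)\subseteq Z_h$.

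**Example 5.4 (Tabular MDPs).** If $\mathcal F_h$ contains all functions, then $D_\epsilon^2\le\sum_h|\mathcal Z_h(\epsilon)|$, even with infinitely many states.

**Example 5.5 (Locally low-dimensional classes).** Suppose that on $\mathcal Z_h(\epsilon)$ every $f\in\mathcal F_h$ equals $\langle\phi,w\rangle$ for some $\|w\|\le W$, where $\|\phi\|\le1$. If the fooling features span at most $d$ dimensions, then $\dim_h(\mathcal Z_h(\epsilon))\lesssim d\log(2+WK)$ (Russo and Van Roy, 2013). The ambient dimension is irrelevant, and the class may be arbitrary elsewhere.

### 5.2 Proposed Algorithm

Refute-VI starts from $\widetilde Q$, acts greedily, and only ever lowers its estimates $Q_h^k$. It uses all its data to test the estimate at each visited pair. A small random sample of the refuted visits, called *anchors*, determines the updates.

Let $\mathcal P$ be the set of powers of two in $[\kappa,2H]$. Let $\langle x\rangle$ denote $x$ rounded down to a multiple of $\kappa/K$, and let $\psi(x)=\min\{x^2,1\}$. When the stage $h$ is fixed, $z_i,R_i,s_i'$ denote the pair, reward and next state of episode $i$. For a set $J$ of episodes, $\dim_h(J)$ means $\dim_h(\{z_i:i\in J\})$.

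#### 5.2.1 Local Confidence Sets

Each visit receives a noise level $\sigma_i=\sigma_h^i\in\mathcal P$, defined in (3) below.

A *test* consists of a set $I\subseteq[K]$, two rounded values $y_j,y_j'\in[0,H]$ for each $j\in I$, and numbers $\sigma,\Delta\in\mathcal P$. Its *size* is $p=1+|I|$. The test *selects* episode $i$ if $\sigma_i\le\sigma$ and
$$f(z_i)-g(z_i)\ge\Delta\quad\text{for all }f,g\in\mathcal F_h\text{ with }\langle f(z_j)\rangle=y_j,\ \langle g(z_j)\rangle=y_j'\ \text{ for all }j\in I\cap[i].$$
Let $A_k$ be the set of selected episodes $i<k$. The residual of $f$ for a target $V$ is
$$\mathrm{res}_k(f,V)=\Big|\sum_{i\in A_k}\big(f(z_i)-R_i-V(s_i')\big)\Big|.$$

Let $M_k$ be the number of anchors created before episode $k$, over all stages. Set
$$C_k=(M_k+1)^2\iota,\qquad\Gamma_h^k=\sum_{i<k}\big(V_{h+1}^i-V_{h+1}^k\big)(s_i').$$
Let $B_h^k$ be $\sqrt{HC_k\Gamma_h^k}+HC_k$ rounded up to a power of two. The *coarse* and *fine* confidence sets are
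$$\mathcal K_h^k(V)=\big\{f\in\mathcal F_h:\ \mathrm{res}_k(f,V)\le c_0H\sqrt{pC_k|A_k|}\ \text{ for every test}\big\},\tag{1}$$
$$\mathcal C_h^k=\big\{f\in\mathcal F_h:\ \mathrm{res}_k(f,V_{h+1}^k)\le c_0\big(\sigma\sqrt{p\iota|A_k|}+pB_h^k\big)\ \text{ for every test}\big\}.\tag{2}$$
An empty confidence set is replaced by $\mathcal F_h$.

The coarse sets estimate the variance. With $V=V_{h+1}^k$, let $\sigma_h^k$ be the smallest power of two that is at least $1$ and satisfies
$$(\sigma_h^k)^2\ge\min\Big\{H^2,\ \sup\big[H(f_2-f_0)-(f_1-f_0)^2\big](z_h^k)\Big\}.\tag{3}$$
The supremum is over $f_0\in\mathcal K_h^k(0)$, $f_1\in\mathcal K_h^k(V)$ and $f_2\in\mathcal K_h^k(V^2/H)$.

#### 5.2.2 Anchors and Updates

Anchors are stored in lists labeled $(h,\sigma,\Delta,B)$. A list accepts each of its candidates with probability $1/n(\sigma,\Delta,B)$, where
$$n(\sigma,\Delta,B)=\frac{\sigma^2}{\Delta^2}+\frac B\Delta.$$
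The list is *active* in episode $k$ if $B=B_h^k$.

To update stage $h$, choose any $\hat f\in\mathcal C_h^k$ and set $\hat y_j=\langle\hat f(z_j)\rangle$ for the anchors $j$ of that stage. Let $\mathcal U_h^k$ be the set of all $f\in\mathcal F_h$ such that
$$\sum_{j\in J}\psi\Big(\frac{f(z_j)-\hat y_j}{\Delta}\Big)\le c_1\iota^2\dim_h(J)\tag{4}$$
for every active list $(h,\sigma,\Delta,B)$ and every nonempty subset $J$ of it. This set contains $\hat f$. Here $c_0$ and then $c_1$ are chosen as sufficiently large absolute constants.

**Algorithm 1 (Refute-VI).** Set $Q^0=\widetilde Q$ and start with empty lists. In episode $k=1,\dots,K$:

1. For $h=H,\dots,1$:
   - Compute $B_h^k$ and the sets (1) and (2).
   - If an anchor was created in episode $k-1$, *update* by setting $Q_h^k=\min\{Q_h^{k-1},\sup_{f\in\mathcal U_h^k}f\}$. Otherwise set $Q_h^k=Q_h^{k-1}$.
   - Set $V_h^k(s)=\max_aQ_h^k(s,a)$.
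2. Observe $s_1^k$. For $h=1,\dots,H$:
   - Take the greedy action for $Q_h^k$, with fixed tie-breaking. Call the resulting pair $z_h^k$.
   - Compute $\sigma_h^k$ and the *excess* $x_h^k=Q_h^k(z_h^k)-\sup_{f\in\mathcal C_h^k}f(z_h^k)$.
   - If $x_h^k>0$, let $\Delta$ be the power of two with $\Delta<x_h^k\le2\Delta$, and let $M$ be the current number of anchors. If $\Delta K\ge(M+1)^4$, the visit is a *candidate* for the list $(h,\sigma_h^k,\Delta,B_h^k)$. Add it to that list with probability $1/n(\sigma_h^k,\Delta,B_h^k)$.

## 6 Theoretical Analysis

Our only assumption on the function class is the completeness condition of Wang et al. (2020).

**Assumption 6.1 (Bellman completeness).** $\mathcal T_hV\in\mathcal F_h$ for every $h$ and every $V:\mathcal S\to[0,H-h]$.

### 6.1 Regret in Terms of the Fooling Set

**Theorem 6.2.** Under Assumption 6.1, for any advice, with probability at least $1-\delta$, Refute-VI satisfies simultaneously for all $\epsilon\ge0$
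$$\mathrm{Regret}(K)\le\sum_{k=1}^K\eta(s_1^k)+\widetilde O\big(HK\epsilon+D_\epsilon H\sqrt K+H^2D_\epsilon^8\big).$$

Examples 5.4 and 5.5 give two special cases.

**Corollary 6.3.** Suppose the advice is a distillation.

1. In a tabular MDP with $Z=\sum_h|\mathcal Z_h(0)|$, the regret is $\widetilde O(H\sqrt{ZK}+H^2Z^4)$.
2. In a linear MDP whose fooling features span at most $d$ dimensions per stage, the regret is $\widetilde O(d\sqrt{H^3K}+d^8H^6)$. Here $\widetilde O$ also hides logarithms of the parameter norm.

**Remark 6.4.** By Remark 4.2, the term $D_\epsilon H\sqrt K$ is minimax optimal up to logarithms. In the tabular case, the uniform bound of Golowich and Moitra (2022, Theorem 1.1) is $\widetilde O(H^3\sqrt{ZK})$. In the linear case, our leading term matches the $\Omega(d\sqrt{H^3K})$ lower bound for $d$-dimensional linear MDPs (Zhou et al., 2021). To leading order, the learner therefore does as well as if the fooling set were known and were the entire problem.

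### 6.2 Robustness to Arbitrary Advice

A large shortfall makes Theorem 6.2 vacuous. To guard against this, fix $\theta>0$ and keep two copies of Refute-VI, one with the given advice and one with the blind advice. Let $V^{\rm adv}$ and $V^{\rm bl}$ be their current stage-one values. At initial state $s$, play the advice copy if
$$V^{\rm bl}(s)\le V^{\rm adv}(s)+\theta,$$
and play the blind copy otherwise. Only the copy that plays receives the episode.

**Theorem 6.5.** Under Assumption 6.1, for any advice, with probability at least $1-2\delta$, this algorithm satisfies
$$\mathrm{Regret}(K)\le\theta K+\widetilde O\big(\bar DH\sqrt K+H^2\bar D^8\big)$$
and, for all $\epsilon\ge0$,
$$\mathrm{Regret}(K)\le\sum_{k=1}^K\eta(s_1^k)+\widetilde O\Big(HK\epsilon+D_\epsilon H\sqrt K+\frac{\bar D^2H^2}{\theta}+H^2\bar D^8\Big).$$

**Remark 6.6.** With $\theta=R/K$, the price of robustness is $\widetilde O(\bar D^2H^2K/R)$ plus a lower-order term, which matches Remark 4.2. For $S$ states and $A$ actions, take $\theta=\sqrt{H^3SA/(\lambda K)}$ with $\lambda\in(0,1]$. The leading terms are then
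$$\sqrt{H^3SAK/\lambda}\ \text{ for arbitrary advice},\qquad\sqrt{\lambda H^3SAK}+H\sqrt{ZK}\ \text{ for a distillation}.$$
Theorem 1.2 of Golowich and Moitra (2022) has $H^{11}$ in place of $H^3$ under these roots.

## 7 Conclusion

The tabular principle that regret scales with the fooling set extends to every Bellman-complete function class, at the minimax rate. The global complexity of the class enters only when the learner must protect itself against advice that hides good actions, and we determined the price of that protection.

## A Proof of Theorem 6.2

### A.1 Notation

The following facts hold on every history.

- $Q_h^k$ is nonincreasing in $k$ and takes values in $[0,H-h+1]$.
- $C_k$, $\Gamma_h^k$ and $B_h^k$ are nondecreasing in $k$.
- Since $M_k\le HK$ and $\Gamma_h^k\le HK$, each of $\sigma,\Delta,B$ in a list label has $O(\iota)$ possible values.
- $B_h^k\ge2H$, so $n\ge1$. Every candidate has $\Delta\ge1/K$.

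Define the *surplus* $e_h^k=[Q_h^k-\mathcal T_hV_{h+1}^k]_+$ and its sums
$$X_k=\sum_he_h^k(z_h^k),\qquad S_t=\sum_{k\le t}X_k,\qquad\bar S_t=\sum_{k\le t}\mathbb E_kX_k.$$
Here $\mathbb E_k$ conditions on the history up to and including $s_1^k$. Let $v_h^k$ be the variance of $V_{h+1}^k(s')$ for $s'\sim P_h(\cdot\mid z_h^k)$.

The *three targets* at $(k,h)$ are $0$, $V_{h+1}^k$ and $(V_{h+1}^k)^2/H$. The fine and coarse widths are
$$w_h^k=\sup_{f\in\mathcal C_h^k}|f-\mathcal T_hV_{h+1}^k|(z_h^k),\qquad\bar w_h^k=\max_V\sup_{f\in\mathcal K_h^k(V)}|f-\mathcal T_hV|(z_h^k),$$
where $V$ ranges over the three targets.

Given $\epsilon$ with $D_\epsilon<\infty$, write $D=D_\epsilon$ and $q_h=\mathrm{comp}_h(\mathcal Z_h(\epsilon))$, so that $D^2=\sum_hq_h$. A *piece* is a member of a fixed optimal partition of $\mathcal Z_h(\epsilon)$. A visit is *fooling* if $z_h^k\in\mathcal Z_h(\epsilon)$.

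### A.2 Proof Sketch

The estimates stay above $Q^\circ$, so only fooling visits can have surplus greater than $\epsilon$. There the surplus is at most the excess plus the fine width.

On a set of eluder dimension $d$, the values of a function at the visited pairs are nearly determined by $d$ of those values. Tests of size $d+1$ therefore control the widths on each piece. The same tests show that few anchors are created, which bounds the total excess.

Finally, the anchors give the regression targets a short description. Its length multiplies only the noise in $V^i-V^k$, whose size is bounded by the total surplus. Solving the resulting inequality moves the description length into the lower-order term.

### A.3 High Probability Events

Each of the next three lemmas holds with probability at least $1-\delta/3$. Their intersection $\mathcal E$ does not depend on $\epsilon$.

**Lemma A.1 (Confidence).** For all $k,h$, we have $\mathcal T_hV\in\mathcal K_h^k(V)$ for the three targets and $\mathcal T_hV_{h+1}^k\in\mathcal C_h^k$, before any replacement of empty sets.

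**Lemma A.2 (Sampling).** Let $L$ be any list and let $n$ be its sampling parameter. For every test at its stage and every $k$,
$$|A_k\cap L|\lesssim|A_k|/n+p\iota.$$
At all times, the number of candidates that $L$ has received is $\lesssim n(|L|+\iota)$.

**Lemma A.3 (Trajectory sums).** For all $t\le K$ and all $h$,
$$\bar S_t\lesssim S_t+H^2\iota,\qquad\Gamma_h^t\lesssim\bar S_t+H\iota,\qquad\sum_{k\le t}\sum_{j=1}^Hv_j^k\lesssim H^2t+H\bar S_t+H^3\iota.$$

### A.4 Agreement and Optimism Lemmas

**Lemma A.4 (Local agreement).** On $\mathcal E$, fix $k,h$, numbers $\sigma,\Delta\in\mathcal P$ with $\Delta\ge1/K$, and a nonempty set $J\subseteq[k-1]$. Put $d=\dim_h(J)$ and
$$\Psi=\sum_{i\in J}\psi\Big(\frac{(f-g)(z_i)}\Delta\Big).$$

- (a) If $f,g\in\mathcal C_h^k$ and $\sigma_i\le\sigma$ on $J$, then $\Psi\lesssim\iota^2d\,n(\sigma,\Delta,B_h^k)$.
- (b) If $f,g\in\mathcal C_h^k$ and $J$ is a subset of the list $(h,\sigma,\Delta,B_h^k)$, then $\Psi\lesssim\iota^2d$.
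- (c) If $f,g\in\mathcal K_h^k(V)$ for one of the three targets, then $\Psi\lesssim\iota dH^2C_k/\Delta^2$.

**Lemma A.5 (Optimism).** On $\mathcal E$, we have $\mathcal T_hV_{h+1}^k\in\mathcal U_h^k$ at every update, and $Q_h^k\ge Q_h^\circ$ for all $k,h$. Every greedy pair $z\notin\mathcal Z_h(\epsilon)$ has $e_h^k(z)\le\epsilon$.

### A.5 Supporting Lemmas

**Lemma A.6 (Number of anchors).** On $\mathcal E$, every stage-$h$ list with $\Delta\ge\epsilon$ has length $\lesssim\iota^2q_h$. The total number of anchors is $\lesssim\iota^5D^2+(\epsilon K)^{1/4}$.

**Lemma A.7 (Number of large errors).** On $\mathcal E$, fix $t,h$ and $\sigma,\Delta\in\mathcal P$ with $\Delta\ge1/K$. Let $m=M_{t+1}+1$ and $B=\max_jB_j^t$. Among the fooling visits at stage $h$ in the first $t$ episodes:

- (a) at most $\widetilde O(q_h\,n(\sigma,\Delta,B))$ have $\sigma_h^k=\sigma$ and $w_h^k>\Delta$;
- (b) at most $\widetilde O(q_hH^2m^2/\Delta^2)$ have $\bar w_h^k>\Delta$;
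- (c) if $\Delta\ge\max\{\epsilon,m^4/K\}$, at most $\widetilde O(q_h\,n(\sigma,\Delta,B))$ have $\sigma_h^k=\sigma$ and $x_h^k\in(\Delta,2\Delta]$.

### A.6 Detailed Proof

*Proof of Theorem 6.2.* Work on $\mathcal E$. Telescoping the Bellman equation of $\pi^k$ gives
$$(V_1^k-V_1^{\pi^k})(s_1^k)=\mathbb E_k\sum_h(Q_h^k-\mathcal T_hV_{h+1}^k)(z_h^k)\le\mathbb E_kX_k.$$
We will prove that for all $t\le K$ and $\epsilon\ge0$,
$$\sum_{k\le t}(V_1^k-V_1^{\pi^k})(s_1^k)\le\bar S_t\le\widetilde O\big(HK\epsilon+DH\sqrt t+H^2D^8\big).\tag{5}$$
The theorem then follows, since $V_1^\star\le V_1^k+\eta$ by Lemma A.5.

If $D=0$, the fooling sets are empty and Lemma A.5 gives $\bar S_t\le Ht\epsilon$. So assume $D\ge1$, and define $m$ and $B$ as in Lemma A.7.

*Step 1: the surplus.* Visits that are not fooling contribute at most $Ht\epsilon$ to $S_t$. A fooling visit has $e_h^k(z_h^k)\le[x_h^k]_++w_h^k$.

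Let $N_{h,\sigma}$ count the fooling visits at stage $h$ with noise level $\sigma$. Apply Lemma D.3 to their widths, with $\Delta_0=1/K$, and to their excesses, with $\Delta_0=\max\{\epsilon,m^4/K\}$. By Lemma A.7(a) and (c), their total surplus is at most
$$4N_{h,\sigma}(\epsilon+m^4/K)+\widetilde O\Big(\sqrt{q_h\sigma^2N_{h,\sigma}}+q_hB\Big).$$
Put $\Sigma=\sum_{h,\sigma}\sigma^2N_{h,\sigma}$. Summing over $h$ and the $O(\iota)$ noise levels, and using Cauchy–Schwarz, gives
$$S_t\le\widetilde O\big(HK\epsilon+Hm^4+D\sqrt\Sigma+D^2B\big).\tag{6}$$

*Step 2: the noise levels.* At the true backups, the bracket in (3) equals $v_h^k$. Moving each $f_j$ by at most $\bar w_h^k$ within $[0,H]$ changes it by at most $6H\bar w_h^k$. Hence
$$(\sigma_h^k)^2\le1+4v_h^k+24H\bar w_h^k.$$
By Lemmas A.7(b) and D.3, the coarse widths of all fooling visits sum to at most
$$2H+\widetilde O\Big(Hm\sum_h\sqrt{q_ht}\Big)\le\widetilde O\big(DHm\sqrt{Ht}\big).$$
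Combining this with Lemma A.3 and the AM–GM inequality,
$$\Sigma\le\widetilde O\big(H^2t+H\bar S_t+H^3+DH^2m\sqrt{Ht}\big)\le\widetilde O\big(H^2t+H\bar S_t+H^3D^2m^2\big).\tag{7}$$

*Step 3: solving for $\bar S_t$.* Since $C_t\le m^2\iota$, Lemma A.3 gives $B\le\widetilde O(m\sqrt{H\bar S_t}+Hm^2)$. Substitute this and (7) into (6), and use $\bar S_t\lesssim S_t+H^2\iota$:
$$\bar S_t\le\widetilde O\Big(HK\epsilon+DH\sqrt t+D^2m\sqrt{H\bar S_t}+Hm^4+HD^2m^2+H^{3/2}D^2m+H^2\Big).$$
Recall that $x\le a\sqrt x+b$ implies $x\le a^2+2b$. Also, $HD^4m^2\le HD^8+Hm^4$ and $H^{3/2}D^2m\le H^2D^4+Hm^2$. Therefore
$$\bar S_t\le\widetilde O\big(HK\epsilon+DH\sqrt t+Hm^4+H^2D^8\big).$$
Lemma A.6 gives $m^4\le\widetilde O(D^8+\epsilon K)$, which proves (5). ∎

### A.7 Detailed Proof of Supporting Lemmas

*Proof of Lemma A.1.* There are $\exp(O(p\iota))$ tests of size $p$. Whether a fixed test selects episode $i$ is determined before $(R_i,s_i')$ is drawn, because selection uses only $\sigma_i$ and the pairs $z_j$ with $j\le i$.

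*Describing the targets.* Generate the reward and next state at stage $h$ of episode $i$ as a fixed function of $(h,z_h^i,\omega_{i,h})$. The seeds $\omega_{i,h}$ are independent uniform variables, independent of the randomness of the learner and the adversary.

The *record* at episode $k$ contains:

- for each of the $M_k$ anchors, its episode, its list label and the initial state of its episode;
- for each update up to and including episode $k$, the values $\hat y_j$ and one bit per anchor saying whether its list was active.

There are at most $M_k$ updates. Hence there are $\exp(O((M+1)^2\iota))$ possible records with $M$ anchors.

The record and the seeds of its anchor episodes determine $Q^k$. To see this, proceed in time order from $Q^1=\widetilde Q$. Given $Q^i$, replaying an anchor episode $i$ from its recorded initial state recovers its anchor pairs. The anchor pairs found so far and the recorded values determine the sets $\mathcal U_h^{i+1}$ through (4), and hence determine $Q^{i+1}$.

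Now fix a stage $h$, a test of size $p$, and any record with $M$ anchors, whether or not it is the realized one. Let $O$ be its set of anchor episodes. Let $\bar V:\mathcal S\to[0,H-h]$ be the stage-$(h+1)$ value produced by the replay, or zero if the replay is undefined.

Reveal the seeds of the episodes in $O$ at time zero, so that $\bar V$ is known from the start. For $i\notin O$, the seed $\omega_{i,h}$ remains independent of everything revealed before it. Thus $(R_i,s_i')$ keeps its conditional law in this enlarged filtration.

We apply Lemma D.1 below with $y=cp(M+1)^2\iota$. For a large constant $c$, the failure probabilities sum to at most $\delta/3$ over all stages, tests and records.

*Coarse sets.* Let $V\in\{0,\bar V,\bar V^2/H\}$. Apply Lemma D.1(a) to the selected episodes outside $O$, and bound each of the at most $M$ other terms by $H$. This gives
$$\mathrm{res}_k(\mathcal T_hV,V)\lesssim H\sqrt{y|A_k|}+Hy.$$
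The residual is also at most $H|A_k|$, so it is $\lesssim H\sqrt{y|A_k|}$. For the realized record, $\bar V=V_{h+1}^k$ and $y=cpC_k$. With Assumption 6.1, this proves the claim for (1). It then follows from (3) that $(\sigma_h^k)^2\ge v_h^k$ for all $k,h$.

*Fine sets.* Define $G_i=[V_{h+1}^i-\bar V]_+$ and
$$\xi_i=R_i+V_{h+1}^i(s_i')-\mathcal T_hV_{h+1}^i(z_i),\qquad\zeta_i=G_i(s_i')-P_hG_i(z_i).$$
For the realized record and $i<k$, monotonicity gives $G_i=V_{h+1}^i-V_{h+1}^k$. Therefore
$$\mathrm{res}_k(\mathcal T_hV_{h+1}^k,V_{h+1}^k)=\Big|\sum_{i\in A_k}(\xi_i-\zeta_i)\Big|.$$

The $\xi_i$ are martingale differences in the natural filtration and do not involve the record. Their conditional variances are at most $\frac12+2v_h^i\le3\sigma_i^2$. Apply Lemma D.1(a) with $cp\iota$ in place of $y$, taking a union bound over stages and tests only:
$$\Big|\sum_{i\in A_k}\xi_i\Big|\lesssim\sigma\sqrt{p\iota|A_k|}+Hp\iota.$$

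For $i\notin O$, the $\zeta_i$ are martingale differences in the enlarged filtration, with conditional variances at most $HP_hG_i(z_i)$. Lemma D.1(b) gives
$$\sum_{i<k,\,i\notin O}P_hG_i(z_i)\le2\sum_{i<k}G_i(s_i')+2Hy.$$
For the realized record, Lemma D.1(a) therefore yields
$$\Big|\sum_{i\in A_k}\zeta_i\Big|\lesssim\sqrt{yH\Gamma_h^k}+Hy+HM_k\lesssim pB_h^k.$$
Since $Hp\iota\le pB_h^k$, the claim for (2) follows. ∎

*Proof of Lemma A.2.* Fix a list label, so that $n$ is deterministic, and fix a test. Condition on the history just before the learner's coin is tossed in episode $i$. The probability that $i$ is both selected and added to $L$ is at most $\mathbf 1\{i\text{ is selected}\}/n$. The probability that it is added to $L$ is exactly $\mathbf 1\{i\text{ is a candidate for }L\}/n$.

Apply Lemma D.1(b) to these two sequences of indicators, with $y=cp\iota$ and $y=c\iota$. A union bound over tests and labels finishes the proof. ∎

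*Proof of Lemma A.3.* The first inequality is Lemma D.1(b) for $X_k\in[0,H^2]$.

For the second, let $z=(s,a)$ be greedy for $Q_h^k$. Since $Q_h^k\le\widetilde Q_h$,
$$[V_h^k-V_h^\circ]_+(s)\le[Q_h^k-\mathcal T_hV_{h+1}^\circ]_+(z)\le e_h^k(z)+P_h[V_{h+1}^k-V_{h+1}^\circ]_+(z).$$
Iterating gives $\mathbb E_k[V_{h+1}^k-V_{h+1}^\circ]_+(s_{h+1}^k)\le\mathbb E_kX_k$. By Lemma D.1(b),
$$\sum_{k\le t}[V_{h+1}^k-V_{h+1}^\circ]_+(s_{h+1}^k)\lesssim\bar S_t+H\iota.$$
The left side is at least $\Gamma_h^t$ whenever $V_{h+1}^t\ge V_{h+1}^\circ$. That inequality is Lemma A.5, whose proof uses only the events of Lemmas A.1 and A.2. We choose the constants so that those two events together fail with probability at most $\delta/6$, which leaves $\delta/6$ for the applications of Lemma D.1 in this proof.

For the third inequality, fix an episode and set
$$W_h=V_h^k(s_h^k)+\sum_{j<h}R_h^k\big|_{h=j}\in[0,H],\qquad u_h=W_{h+1}-W_h,$$
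where the sum is the reward collected before stage $h$. Given the history up to $z_h^k$, the mean of $-u_h$ is at most $e_h^k(z_h^k)$. Hence
$$\mathbb E_k\sum_hu_h^2=\mathbb E_k\Big[W_{H+1}^2-W_1^2-2\sum_hW_hu_h\Big]\le H^2+2H\,\mathbb E_kX_k.$$
A reward has variance at most $\frac14$, so $v_h^k$ is at most $\frac12$ plus twice the conditional mean of $u_h^2$. Now apply Lemma D.1(b) to $\sum_hv_h^k\in[0,H^3]$. ∎

*Proof of Lemma A.4.* Scan $J$ in increasing order, and put $i$ into $I$ whenever $z_i$ is $\kappa$-independent of the pairs already chosen. Then $|I|\le d$. Set $y_j=\langle f(z_j)\rangle$ and $y_j'=\langle g(z_j)\rangle$. For $u\in\mathcal P$ with $u\le\Delta$, let $A(u)$ be the set $A_k$ of the test $(I,y,y',\sigma,u)$. This test has size $p\le2d$. In case (c), take $\sigma=\max\mathcal P$.

We first show that
$$\{i\in J:(f-g)(z_i)\ge3u\}\subseteq A(u).\tag{8}$$
Let $i\in J$, and let $f'\in\mathcal F_h$ have the same rounded values as $f$ on $I\cap[i]$. Their squared differences on that set sum to at most $K(\kappa/K)^2\le\kappa^2$. Either $i\in I$, or $z_i$ is not $\kappa$-independent of the earlier chosen pairs. In both cases $|f'-f|(z_i)\le\kappa\le u$. The same holds for $g$, which proves (8).

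Every $i\in A(u)$ has $(f-g)(z_i)\ge u$, because $f$ and $g$ themselves match the test. In cases (a) and (b), both functions pass the test in (2), so
$$u|A(u)|\le2c_0\big(\sigma\sqrt{p\iota|A(u)|}+pB_h^k\big).$$
With $n=n(\sigma,\Delta,B_h^k)$, it follows that
$$|A(u)|\lesssim d\iota\Big(\frac{\sigma^2}{u^2}+\frac{B_h^k}u\Big)\le d\iota\,n\,\frac{\Delta^2}{u^2}.\tag{9}$$
In case (b), Lemma A.2 and (9) give $|A(u)\cap J|\lesssim d\iota\Delta^2/u^2$. In case (c), the same computation with (1) gives $|A(u)|\lesssim dH^2C_k/u^2$.

For $x\ge0$,
$$\psi(x/\Delta)\le\frac{9\kappa^2}{\Delta^2}+36\sum_{u\in\mathcal P,\ u\le\Delta}\frac{u^2}{\Delta^2}\mathbf 1\{x\ge3u\}.$$
Sum this over the $i\in J$ with $f(z_i)\ge g(z_i)$. The first term contributes at most $9$. By (8), the term for $u$ contributes at most $36(u/\Delta)^2|A(u)\cap J|$, and there are $O(\iota)$ values of $u$. Exchanging $f$ and $g$ handles the remaining indices. This proves all three bounds. ∎

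*Proof of Lemma A.5.* At an update, both $\hat f$ and $\mathcal T_hV_{h+1}^k$ lie in $\mathcal C_h^k$. We have $\psi(a+b)\le2\psi(a)+2\psi(b)$, and the rounding errors contribute at most $K(\kappa/(K\Delta))^2\le1$ to the sum in (4). Lemma A.4(b) therefore shows that $\mathcal T_hV_{h+1}^k$ satisfies (4) when $c_1$ is large.

Use backward induction on $h$. If $V_{h+1}^k\ge V_{h+1}^\circ$ for all $k$, then at every update
$$\sup_{f\in\mathcal U_h^k}f\ge\mathcal T_hV_{h+1}^k\ge Q_h^\circ.$$
Also $\widetilde Q_h\ge Q_h^\circ$, so $Q_h^k\ge Q_h^\circ$ for all $k$.

A greedy pair $z=(s,a)$ thus has $\widetilde Q_h(z)\ge V_h^k(s)\ge V_h^\circ(s)$. If it is not fooling, it must fail the second condition of Definition 5.1. Then
$$Q_h^k(z)\le\widetilde Q_h(z)\le\mathcal T_hV_{h+1}^\circ(z)+\epsilon\le\mathcal T_hV_{h+1}^k(z)+\epsilon.\qquad∎$$

*Proof of Lemma A.6.* Fix a list $(h,\sigma,\Delta,B)$ with $\Delta\ge\epsilon$. By Lemma A.1, each of its candidates satisfies
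$$Q_h^k(z_h^k)>\mathcal T_hV_{h+1}^k(z_h^k)+\Delta.\tag{10}$$
By Lemma A.5, it is therefore fooling.

Consider the members of the list that lie in one piece, of dimension $d$. Let $k$ be any of them except the first, and let $k'\le k$ be the episode of the most recent update. Every anchor causes an update in the next episode, so all earlier members precede $k'$. The list was active at $k'$, since $B_h^{(\cdot)}$ is monotone and equals $B$ both before $k'$ and at $k$. Also $Q^k=Q^{k'}$.

The function $g=\mathcal T_hV_{h+1}^{k'}$ lies in $\mathcal U_h^{k'}$. By (10) and the update rule, some $f\in\mathcal U_h^{k'}$ has $(f-g)(z_h^k)>\Delta$. Apply (4) to both functions, with $J$ the earlier members in this piece:
$$\sum_{j\in J}\psi\Big(\frac{(f-g)(z_j)}\Delta\Big)\le4c_1\iota^2d.$$
By Lemma D.2, the piece contributes at most $1+(4c_1\iota^2d+1)d$ members. Summing over pieces bounds the length of the list by $O(\iota^2q_h)$.

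There are $O(\iota^3)$ lists per stage, so lists with $\Delta\ge\epsilon$ hold $O(\iota^5D^2)$ anchors. An anchor with $\Delta<\epsilon$ is created only when $(M+1)^4<\epsilon K$. Hence there are at most $(\epsilon K)^{1/4}$ of those. ∎

*Proof of Lemma A.7.* For (a), restrict attention to the counted visits in one piece, of dimension $d$. At such a visit $k$, two members of $\mathcal C_h^k$ differ by more than $\Delta$ at $z_h^k$. Apply Lemma A.4(a) with $J$ the earlier counted visits in the piece. This verifies the hypothesis of Lemma D.2 with $\beta\lesssim\iota^2d\,n(\sigma,\Delta,B)$. The piece thus contributes $\widetilde O(d^2n(\sigma,\Delta,B))$ visits, and we sum over pieces.

Part (b) follows in the same way from Lemma A.4(c) and $C_k\le m^2\iota$.

For (c), there is nothing to prove if $q_h=0$. Otherwise, since $\Delta K\ge m^4$, each counted visit is a candidate for one of $O(\iota)$ lists $(h,\sigma,\Delta,B')$ with $B'\le B$. By Lemmas A.2 and A.6, each of these lists receives $\widetilde O(q_h\,n(\sigma,\Delta,B))$ candidates. ∎

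## B Proof of Theorem 6.5

Assume $\bar D<\infty$. Each copy faces adaptively chosen initial states in $\mathcal S_1$. We may extend its run to $K$ episodes with fictitious ones. Hence, with probability at least $1-2\delta$, Lemma A.5 and inequality (5) hold for both copies, at all times.

The blind advice is a distillation, so $V^{\rm bl}\ge V_1^\star$. Also $V^{\rm adv}\ge V_1^\star-\eta$. Suppose the blind copy plays $N$ episodes, and let $G$ be the sum of $(V^{\rm bl}-V_1^{\pi^k})(s_1^k)$ over them. Their regret is at most $G$. By (5) with $\epsilon=0$,
$$G\le a\sqrt N+b,\qquad a=\widetilde O(\bar DH),\quad b=\widetilde O(H^2\bar D^8).$$

*Robustness.* When the advice copy plays,
$$V_1^\star-V_1^{\pi^k}\le V^{\rm bl}-V_1^{\pi^k}\le\theta+V^{\rm adv}-V_1^{\pi^k}$$
at the initial state. Sum this over its episodes, use (5) with $\epsilon=0$ and $D_0\le\bar D$, and add $G$. This gives the first bound.

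*Consistency.* We bound $N$ by comparing upper and lower bounds on $G$, as in He et al. (2021) and Li and Zhang (2026). When the blind copy plays,
$$V^{\rm bl}-V_1^{\pi^k}>\theta+V^{\rm adv}-V_1^\star\ge\theta-\eta.$$
Thus $\theta N\le G+E$, where $E$ is the sum of $\eta(s_1^k)$ over these episodes. It follows that
$$G\le\frac{a^2}{2\theta}+\frac{\theta N}2+b\le\frac{a^2}{2\theta}+\frac{G+E}2+b,$$
so $G\le a^2/\theta+E+2b$. Adding (5) for the advice copy, together with the shortfalls of its episodes, gives the second bound. ∎

## C Proof of Theorem 4.1

### C.1 Construction

Let $H'=\lfloor H/2\rfloor$ and $\gamma=16R/(HK)\le\frac18$. There is an initial state and there are two absorbing states, one good and one bad. The reward is $1$ in the good state at stages $h>H'$, and $0$ otherwise.

At the initial state and a stage $h\le H'$, the actions are as follows.

- The *wait* action keeps the state unchanged.
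- The *safe* action leads to the good state with probability $\frac12+\gamma$, and otherwise to the bad state.
- Each of the $N$ *risky* actions leads to the good state with probability $\frac12$, and otherwise to the bad state.

At later stages, every action leads from the initial state to the bad state. This defines $M_0$. For each $h\le H'$ and risky action $a$, the MDP $M_{h,a}$ raises the success probability of $(h,a)$ to $\frac12+2\gamma$.

### C.2 Detailed Proof

Let $T_{h,a}$ count the episodes that leave the initial state through $(h,a)$. Reaching the good state is worth $H-H'\ge H/2$. In $M_0$, each such episode therefore loses at least $\gamma H/2$ in expectation. In $M_{h,a}$, every other episode loses at least that much. The regret guarantee and Markov's inequality give
$$\mathbb P_0(T_{h,a}>K/2)\le\frac{4R}{\gamma HK}=\frac14,\qquad\mathbb P_{h,a}(T_{h,a}\le K/2)\le\frac14.$$
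The two laws of the history thus have total variation distance at least $\frac12$. The advice is the same in both MDPs. Pinsker's inequality and the chain rule give
$$\frac12\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{h,a})=\mathbb E_0[T_{h,a}]\;\mathrm{kl}\big(\tfrac12,\tfrac12+2\gamma\big)\le22\gamma^2\,\mathbb E_0[T_{h,a}].$$
The last step uses $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Summing over $(h,a)$ and using $H'\ge H/3$,
$$\mathbb E_0[\mathrm{Regret}(K)]\ge NH'\cdot\frac{\gamma H}2\cdot\frac1{44\gamma^2}\ge\frac{NH^3K}{4224\,R}.\qquad∎$$

## D Technical Lemmas

**Lemma D.1 (Standard martingale bounds).** Consider adapted sequences of length at most $K$, and let $y\ge1$.

- (a) Let $\xi_i$ be martingale differences with $|\xi_i|\le b$, and let $v_k$ be the sum of their first $k$ conditional variances. With probability at least $1-2Ke^{-y}$, for all $k$,
$$\Big|\sum_{i\le k}\xi_i\Big|\le2\sqrt{yv_k}+by.$$
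- (b) Let $X_i\in[0,b]$ have conditional means $\mu_i$. With probability at least $1-2e^{-y}$, for all $k$,
$$\sum_{i\le k}\mu_i\le2\sum_{i\le k}X_i+2by,\qquad\sum_{i\le k}X_i\le2\sum_{i\le k}\mu_i+by.$$

*Proof.* (a) For $|\lambda|\le1/b$, the process $\exp(\lambda\sum_{i\le k}\xi_i-\lambda^2v_k)$ is a supermartingale. Apply Ville's inequality with $\lambda=\pm1/(bj)$ for each $j\in[K]$. This gives $|\sum_{i\le k}\xi_i|\le bjy+v_k/(bj)$ for all $j$ and $k$. Take $j=\max\{1,\lceil\sqrt{v_k/y}/b\rceil\}$.

(b) On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp(\sum_i(\mu_i/2-X_i)/b)$ and $\exp(\sum_i(X_i-2\mu_i)/b)$ are supermartingales. Apply Ville's inequality to each. ∎

The next lemma is the counting argument of Russo and Van Roy (2013), with truncated squares.

**Lemma D.2.** Let $\Delta\ge\kappa$ and $z_1,\dots,z_N\in Z$. Suppose that for each $t$ there are $f,g\in\mathcal F_h$ with
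$$|f-g|(z_t)>\Delta\quad\text{and}\quad\sum_{i<t}\psi\big((f-g)(z_i)/\Delta\big)\le\beta.$$
Then $N\le(\beta+1)\dim_h(Z)$.

*Proof.* Place the points in order, each into the first bucket of whose contents it is $\Delta$-independent. If a bucket rejects $z_t$, then $(f-g)^2$ sums to more than $\Delta^2$ on that bucket. The bucket then contributes at least $1$ to the displayed sum. So at most $\lfloor\beta\rfloor+1$ buckets are used, and each holds at most $\dim_h(Z)$ points. ∎

**Lemma D.3.** Let $w_1,\dots,w_N\in[0,H]$ and $\Delta_0\ge1/K$. Suppose that for every $\Delta\in\mathcal P$ with $\Delta\ge\Delta_0$, at most $a/\Delta^2+b/\Delta$ of these numbers lie in $(\Delta,2\Delta]$. Then
$$\sum_iw_i\le2N\Delta_0+O(\iota)\big(\sqrt{aN}+b\big).$$

*Proof.* The dyadic intervals with $\Delta<\Delta_0$ contribute at most $2N\Delta_0$ in total. Each of the $O(\iota)$ other intervals contributes at most $2\Delta\min\{N,a/\Delta^2+b/\Delta\}\le2\sqrt{aN}+2b$. ∎

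## E Limitations

Our results are statistical. Refute-VI ranges over exponentially many tests, and we do not claim an efficient implementation. The additive term $H^2D^8$ is not optimized, so optimality and the tabular improvements hold once $K$ exceeds a polynomial in $H$ and the relevant complexity. We do not extend the gap-dependent bounds of Golowich and Moitra. Finally, Assumption 6.1 requires completeness for all bounded targets, and we do not know whether a weaker condition suffices.
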